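# Sharp Kernel Conditions for Rough Path Continuity and Wong–Zakai Convergence of Stochastic Volterra Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper characterizes the scalar memory kernels for which the solution of a convolutional Volterra equation depends continuously on the ordinary rough path above its driver. For $\alpha$-Hölder rough paths with $0<\alpha<1/2$ and $1/\alpha\notin\mathbb N$, continuity is equivalent to a summability condition on the Fourier transform of the kernel. For Brownian noise, all approximations that converge as rough paths recover the solution exactly when the derivative of the kernel locally has power Fourier decay. This property holds for Minkowski's question mark function. It fails for the Cantor function and for a continuously differentiable kernel, even with one-dimensional noise. A further characterization identifies the bounded kernels for which dyadic piecewise linear approximations converge uniformly. These results show how far the kernel assumption of Lee, Jang and Park (2026) can be weakened.

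## 1 Introduction

In a stochastic Volterra equation, a kernel determines how the system remembers past noise. Simulation and operator learning both replace that noise by a more regular path. One therefore needs to know for which kernels, and for which replacements, the solution is recovered in the limit. Without memory, the continuity theorem of Lyons (1998) shows that any approximation converging in a rough path metric will do.

Lee, Jang and Park (2026) proved a Wong–Zakai theorem with mean-square rate $h\log(1/h)$ for dyadic piecewise linear approximations. Their kernel is absolutely continuous with a derivative of bounded variation. At the end of their Section 2.6 they note two limitations: they give no deterministic continuity estimate in the enhanced driver, and they do not claim that their assumptions are optimal. The present paper finds exact kernel conditions for both questions.

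Consider the equation
$$
y_t=y_0+\int_0^t\phi_0(t-s)b(y_s)\,ds+\int_0^t\phi(t-s)\sigma(y_s)\,dx_s,\qquad 0\le t\le T, \tag{1.1}
$$
and its solution operator $y=F(x)$. The results are easiest to describe when $\phi(t)=1-\mu([0,t])$ for a probability measure $\mu$ on $(0,1]$.

First, $F$ is continuous in the $\alpha$-Hölder rough path metric, for all smooth coefficients and all horizons, if and only if
$$
\sum_{j\ge1}2^{(1-2\alpha)j}\sup_{2^{j-1}<|\xi|\le2^j}|\widehat\mu(\xi)|<\infty. \tag{1.2}
$$
Here $0<\alpha<1/2$ and $1/\alpha\notin\mathbb N$. Theorem 2.1 gives the criterion for every locally square-integrable scalar kernel. It also shows that continuity implies a local Lipschitz estimate.

Second, the Wong–Zakai theorem holds for every approximation converging to the Stratonovich Brownian rough path if and only if $\mu$ has positive Fourier dimension (Theorem 3.3). Otherwise the solutions can fail to converge even for a single Brownian motion. Without memory, a scalar driver gives continuity in the uniform norm (Doss, 1977; Sussmann, 1978).

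Third, dyadic approximation needs much less. For a bounded scalar kernel, it converges uniformly for all coefficients exactly when the Wiener convolution is continuous and certain averages of $\phi$ at the origin converge (Theorem 3.1). For the Cantor measure the rate $h\log(1/h)$ holds, although rough path continuity fails for every $\alpha<1/2$.

The closest earlier work concerns pathwise Volterra equations. Deya and Tindel (2009) treated smooth kernels with ordinary rough paths. Deya and Tindel (2011) and Harang and Tindel (2021) used iterated integrals adapted to the convolution or the kernel. Prömel and Trabs (2021) proved local Lipschitz continuity in a kernel-dependent enhancement under Besov conditions on $\phi$ and $(\cdot-r)\phi$. For regular kernels they reduced this enhancement to an ordinary rough path, and their Example 4.3 shows that the reduction can fail for singular kernels. Discrete delays are handled by delayed Lévy areas (Neuenkirch, Nourdin and Tindel, 2008). Sufficient conditions for other forms of memory appear in Kwossek, Neuenkirch and Prömel (2024) and Ananova and Cont (2026). On the probabilistic side, Dai, Yin and Jin (2026) obtained weak Wong–Zakai rates, and earlier strong results are reviewed by Lee, Jang and Park (2026). We know of no previous necessary and sufficient kernel condition for either property studied here.

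Several ingredients are borrowed. The halving argument in Section 2.3 comes from the sewing lemma (Feyel and de La Pradelle, 2006), with versions for flows in Bailleul (2015) and for Besov spaces in Friz and Seeger (2022). Obtaining variation bounds from $L^2$ smoothness follows Friz and Victoir (2006). Lemma 2.7 adapts the construction of Lyons and Victoir (2007), and oscillatory perturbations of Brownian approximations are classical (Sussmann, 1991).

Section 2 proves the continuity criterion. Section 3 treats Brownian approximations, Section 4 gives examples, and Section 5 concludes.

## 2 Rough Path Continuity

### 2.1 Volterra Equations and the Kernel Condition

Throughout, $T>0$, $y_0\in\mathbb R^d$, $b$ is globally Lipschitz, and
$$
\phi_0\in W^{1,1}(0,T;\mathbb R),\qquad \sigma\in C_b^2(\mathbb R^d;\mathbb R^{d\times m}),\qquad \phi\in L^2_{\rm loc}([0,\infty);\mathbb R^{d\times d}).
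$$
Kernels vanish at negative times. A *scalar* kernel is a real function, identified with $\phi I_d$ in each dimension. For $x\in H^1([0,T];\mathbb R^m)$, equation (1.1) has a unique solution $F(x)$ (Lee, Jang and Park, 2026, Theorem 4.1). The solution is continuous, because convolutions of $L^2$ functions are continuous.

Fix $0<\alpha<1/2$ and put $N=\lfloor1/\alpha\rfloor$. Write $x_{s,t}=x_t-x_s$, and let $\|x\|_\alpha$ be the Hölder seminorm. Let $\mathbf x^k_{s,t}$ be the $k$-fold iterated integral of $x$ over $[s,t]$, and set
$$
[x]_\alpha=\max_{k\le N}\sup_{s<t}\frac{|\mathbf x^k_{s,t}|^{1/k}}{|t-s|^\alpha},\qquad
\varrho_\alpha(x,\tilde x)=\max_{k\le N}\sup_{s<t}\frac{|\mathbf x^k_{s,t}-\tilde{\mathbf x}^k_{s,t}|}{|t-s|^{k\alpha}}.
$$

Let $\widehat f(\xi)=\int e^{-i\xi r}f(r)\,dr$. With $\Lambda_0=\{|\xi|\le1\}$ and $\Lambda_j=\{2^{j-1}<|\xi|\le2^j\}$ for $j\ge1$, define
$$
\|f\|_{K_\alpha}=\sum_{j\ge0}2^{(2-2\alpha)j}\sup_{\Lambda_j}|\widehat f|.
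$$
Write $\mathbf 1_+$ for the indicator of $[0,\infty)$.

**Condition $(K_\alpha)$.** There is a constant $A$ such that $\psi:=\phi-A\mathbf 1_+$ satisfies $\|\chi\psi\|_{K_\alpha}<\infty$ for every $\chi\in C_c^\infty(\mathbb R)$.

This condition makes $\widehat{\chi\psi}$ integrable. Hence $\phi$ has a continuous version on $[0,\infty)$, and $A=\phi(0)$.

Finally, fix $g\in C_b^\infty(\mathbb R)$ with $g(u)=u$ for $|u|\le1$. The *test equation* is the following instance of (1.1):
$$
y^1_t=\int_0^t\phi(t-s)\,dx^1_s,\qquad y^2_t=\int_0^t\phi(t-s)g(y^1_s)\,dx^2_s. \tag{2.1}
$$

**Theorem 2.1 (Continuity criterion).** *Let $\phi$ be scalar and $1/\alpha\notin\mathbb N$. The following statements are equivalent.*

1. *Condition $(K_\alpha)$ holds.*
2. *For all $T,d,m,y_0,\phi_0,b$, all $\sigma\in C_b^{N+3}$ and all $M>0$, there is $C<\infty$ such that*
$$
\|F(x)-F(\tilde x)\|_\infty\le C\varrho_\alpha(x,\tilde x)\qquad\text{whenever }[x]_\alpha,[\tilde x]_\alpha\le M.
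$$
3. *For every $T$, the solution of (2.1) tends to zero uniformly as $[x]_\alpha\to0$.*

*The implication from 1 to 2 also holds for matrix kernels and for $1/\alpha\in\mathbb N$.*

Statement 2 gives a unique locally Lipschitz extension of $F$ to geometric $\alpha$-Hölder rough paths, and it clearly implies statement 3. The other two implications occupy the rest of this section.

### 2.2 Convolution Estimates

**Lemma 2.2.** *If $f\in L^1$ and $\|f\|_{K_\alpha}<\infty$, then $\|\chi f\|_{K_\alpha}<\infty$ for all $\chi\in C_c^\infty$. Consequently, $(K_\alpha)$ holds if for every $r_0\ge0$ there is $\chi\in C_c^\infty$ with $\chi(r_0)\ne0$ and $\|\chi\psi\|_{K_\alpha}<\infty$.*

*Proof.* Let $\xi\in\Lambda_j$ with $j\ge2$, and split $\int\widehat\chi(\eta)\widehat f(\xi-\eta)\,d\eta$ at $|\eta|=2^{j-2}$. This gives
$$
\sup_{\Lambda_j}|\widehat{\chi f}|\le C\sup_{\Lambda_{j-1}\cup\Lambda_j\cup\Lambda_{j+1}}|\widehat f|+C2^{-3j}\|f\|_{L^1},
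$$
which proves the first assertion. The second follows by a partition of unity. ∎

For $\tau\le T$ and $u\in C([0,\tau];\mathbb R^d)$, let
$$
V_h(u)=\sup\Big(\sum_i|u_{s_i,t_i}|^2\Big)^{1/2},
$$
where the supremum is over finite families of nonoverlapping intervals $[s_i,t_i]\subset[0,\tau]$ of length at most $h$. Define
$$
\langle u\rangle_\tau=\sup_{[0,\tau]}|u|+\int_0^Th^{\alpha-3/2}V_h(u)\,dh.
$$
The Cauchy–Schwarz inequality gives $V_h(u)\le h^{1/2}\|\dot u\|_{L^2}$. Therefore
$$
\langle u\rangle_\tau\le C\big(|u_0|+\|\dot u\|_{L^2(0,\tau)}\big). \tag{2.2}
$$
We write $\|\cdot\|_{\alpha,\tau}$ for the Hölder seminorm on $[0,\tau]$. No constant below depends on $\tau$.

**Lemma 2.3.** *Let $\kappa\in L^1(\mathbb R)$ satisfy $\|\kappa\|_{K_\alpha}<\infty$. Let $z,v\in H^1([0,\tau])$, with derivatives extended by zero. Then*
$$
\langle\kappa*\dot z\rangle_\tau\le C\|\kappa\|_{K_\alpha}\|z\|_{\alpha,\tau}, \tag{2.3}
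$$
$$
\Big|\int(\kappa*\dot z)\cdot\dot v\,ds\Big|\le C\|\kappa\|_{K_\alpha}\|z\|_{\alpha,\tau}\|v\|_{\alpha,\tau}. \tag{2.4}
$$

*Proof.* Let $h=2^{-j}$. The function $\mathbf 1_{[0,h]}*\dot z$ is supported in $[0,T+1]$ and bounded by $h^\alpha\|z\|_{\alpha,\tau}$. Also $|\widehat{\mathbf 1_{[0,h]}}|\ge h/2$ on $\Lambda_j$. Plancherel's theorem yields
$$
\|\widehat{\dot z}\|_{L^2(\Lambda_j)}\le C2^{(1-\alpha)j}\|z\|_{\alpha,\tau}. \tag{2.5}
$$
Applying this to both $z$ and $v$ and summing over $j$ proves (2.4).

For real numbers, $(a-c)^2\le2\big|a|a|-c|c|\big|$. Applied to each coordinate of $f\in H^1(\mathbb R)$, this gives $|f_{s,t}|^2\le4\int_s^t|f||\dot f|$. Hence
$$
V_h(f)^2\le\min\big\{h\|\dot f\|_{L^2}^2,\ 4\|f\|_{L^2}\|\dot f\|_{L^2}\big\},\qquad \|f\|_\infty^2\le2\|f\|_{L^2}\|\dot f\|_{L^2}.
$$
Write $\kappa*\dot z=\sum_jf_j$ with $\widehat{f_j}=\mathbf 1_{\Lambda_j}\widehat\kappa\,\widehat{\dot z}$, so that $\|\dot f_j\|_{L^2}\le2^j\|f_j\|_{L^2}$. Since $0<\alpha<1/2$,
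$$
\langle f_j\rangle_\tau\le C\|f_j\|_{L^2}\Big(2^{j/2}+\int_0^\infty h^{\alpha-3/2}\min\{h^{1/2}2^j,2^{j/2}\}\,dh\Big)\le C2^{(1-\alpha)j}\|f_j\|_{L^2}.
$$
Summing and using (2.5) proves (2.3). ∎

### 2.3 Comparison with the Memoryless Flow

Fix a matrix $A$, a coefficient $\sigma\in C_b^{N+3}$, and $H^1$ drivers with $[x]_\alpha,[\tilde x]_\alpha\le M$. Put $\varrho=\varrho_\alpha(x,\tilde x)$. Tildes denote objects associated with $\tilde x$.

Let $\Phi_{s,t}(y)$ be the value at time $t$ of the solution of $dz=\sigma(y+Az)\,dx$ with $z_s=0$. Uniqueness gives
$$
\Phi_{s,t}(y)=\Phi_{s,r}(y)+\Phi_{r,t}\big(y+A\Phi_{s,r}(y)\big),\qquad s\le r\le t. \tag{2.6}
$$

**Lemma 2.4.** *There are $C,\ell_*>0$, depending only on $\alpha,T,A,\sigma,M$, such that for $0\le t-s\le\ell_*$,*
$$
\|\Phi_{s,t}\|_{C_b^2}\le C|t-s|^\alpha,\qquad \|\Phi_{s,t}-\tilde\Phi_{s,t}\|_{C_b^1}\le C\varrho|t-s|^\alpha.
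$$

*Proof.* We use Lyons' theorem in the following form (Friz and Victoir, 2010, Theorems 10.14 and 10.26). Let $\Sigma\in C_b^{N+1}$, and let $da=\Sigma(a)\,dx$ and $d\tilde a=\Sigma(\tilde a)\,d\tilde x$ with $a_s=\tilde a_s$. Then $|a_{s,t}|\le C|t-s|^\alpha$ and $|a_t-\tilde a_t|\le C\varrho|t-s|^\alpha$, uniformly in the starting point.

Apply this to the system for $(y,z,D_yz,D_y^2z)$, with its vector fields cut off outside the unit ball in the last two variables. The resulting fields belong to $C_b^{N+1}$. The last three variables start at zero, so the first bound shows that the cutoff is inactive for a time $\ell_*$. ∎

**Lemma 2.5.** *Let $u$ be continuous on $[0,\tau]$, and suppose that $y=Az+u$ and $z=\int_0^\cdot\sigma(y)\,dx$. Then*
$$
\|z\|_{\alpha,\tau}\le C(1+\langle u\rangle_\tau). \tag{2.7}
$$
*If $\tilde u,\tilde y,\tilde z$ satisfy the same relations with $\tilde x$, and $\langle u\rangle_\tau\le M'$, then*
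$$
\|z-\tilde z\|_{\alpha,\tau}\le C_{M'}\big(\varrho+\langle u-\tilde u\rangle_\tau\big). \tag{2.8}
$$

*Proof.* Define
$$
R_{s,t}=z_{s,t}-\Phi_{s,t}(y_s),\qquad E_{s,t}=y_{s,t}-A\Phi_{s,t}(y_s)=AR_{s,t}+u_{s,t}.
$$
For $a<c<e$, identity (2.6) gives
$$
R_{a,e}-R_{a,c}-R_{c,e}=\Phi_{c,e}(y_c)-\Phi_{c,e}(y_c-E_{a,c})=LE_{a,c}, \tag{2.9}
$$
where $L=\int_0^1D\Phi_{c,e}(y_c-\lambda E_{a,c})\,d\lambda$.

Fix $[s,t]\subset[0,\tau]$ of length $\ell\le\ell_*$. Let $\mathcal D_k$ be its partition into intervals of length $\ell_k=2^{-k}\ell$, and put
$$
r_k=\sum_{I\in\mathcal D_k}|R_I|,\qquad S_k(u)=\sum_{I\in\mathcal D_k}|u_I|.
$$
Continuity of $y$ gives $|R_I|\le o(1)\int_I|\dot x|$ uniformly as $|I|\to0$. Thus $r_k\to0$. By (2.9) and Lemma 2.4,
$$
r_{k-1}\le(1+C\ell_k^\alpha)r_k+C\ell_k^\alpha S_k(u).
$$
We have $S_k(u)\le(\ell/\ell_k)^{1/2}V_{\ell_k}(u)$, and $V_h$ increases with $h$. Therefore
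$$
\sum_{k\ge1}\ell_k^\alpha S_k(u)\le C\ell^{1/2}\langle u\rangle_\tau. \tag{2.10}
$$
The product $\prod_k(1+C\ell_k^\alpha)$ is bounded, so iteration yields
$$
\sup_{k\ge0}r_k\le C\ell^{1/2}\langle u\rangle_\tau. \tag{2.11}
$$
Since $|z_{s,t}|\le C\ell^\alpha+r_0$, this proves (2.7) on short intervals. Longer intervals follow by concatenation.

For the difference, put $\eta=\varrho+\sup_{[s,t]}|y-\tilde y|$. The first expression for $E$ gives $|E_I-\tilde E_I|\le C\eta$. Hence $|L-\tilde L|\le C|e-c|^\alpha\eta$ by Lemma 2.4. Subtract the two versions of (2.9), using
$$
LE-\tilde L\tilde E=\tilde L(E-\tilde E)+(L-\tilde L)E
$$
and the second expression for $E$. With $r'_k=\sum_{I\in\mathcal D_k}|R_I-\tilde R_I|$, we obtain
$$
r'_{k-1}\le(1+C\ell_k^\alpha)r'_k+C\ell_k^\alpha\big[S_k(u-\tilde u)+\eta(r_k+S_k(u))\big].
$$
Again $r'_k\to0$, so (2.10) and (2.11) give $r'_0\le C\ell^{1/2}(\langle u-\tilde u\rangle_\tau+M'\eta)$. Consequently,
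$$
|(z-\tilde z)_{s,t}|\le C_{M'}\ell^\alpha\Big(\varrho+\langle u-\tilde u\rangle_\tau+\sup_{[s,t]}|z-\tilde z|\Big).
$$
Apply this on successive intervals with $C_{M'}\ell^\alpha\le1/2$, starting from $z_0=\tilde z_0$. It bounds $\sup_{[0,\tau]}|z-\tilde z|$ by a constant times $\varrho+\langle u-\tilde u\rangle_\tau$. Substituting back proves (2.8). ∎

### 2.4 Sufficiency of the Kernel Condition

Assume $(K_\alpha)$. Multiplying $\psi$ by a cutoff equal to one on $[0,T]$, we may suppose that $\psi$ has compact support and $\|\psi\|_{K_\alpha}<\infty$.

Let $\psi_\varepsilon$ be the convolution of $\psi$ with a smooth probability density supported in $[0,\varepsilon]$. Then $\psi_\varepsilon$ is smooth and vanishes at negative times. Dominated convergence of the defining series gives $\|\psi-\psi_\varepsilon\|_{K_\alpha}\to0$.

Let $y=F(x)$ and $z=\int_0^\cdot\sigma(y)\,dx$. Then $y=Az+u$, where
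$$
u=v+(\psi-\psi_\varepsilon)*\dot z,\qquad v_0=y_0,\qquad \dot v=\phi_0(0)b(y)+\phi_0'*b(y)+\psi_\varepsilon''*z.
$$
Put $G(\tau)=\langle u\rangle_\tau+\|z\|_{\alpha,\tau}$. This is finite by (2.2) and (2.3), because $z\in H^1$. Moreover $|y_t|+|z_t|\le CG(t)$. Estimates (2.7), (2.2) and (2.3) give
$$
G(\tau)\le C\|\psi-\psi_\varepsilon\|_{K_\alpha}G(\tau)+C_\varepsilon\big(1+\|G\|_{L^2(0,\tau)}\big).
$$
For small $\varepsilon$ the first term can be absorbed. Gronwall's inequality for $G^2$ then gives $G(T)\le M'$, uniformly over $[x]_\alpha\le M$.

Next put $H(\tau)=\langle u-\tilde u\rangle_\tau+\|z-\tilde z\|_{\alpha,\tau}$. Using (2.8) in place of (2.7), we obtain for every $\varepsilon$
$$
H(\tau)\le C_{M'}\|\psi-\psi_\varepsilon\|_{K_\alpha}H(\tau)+C_{M',\varepsilon}\big(\varrho+\|H\|_{L^2(0,\tau)}\big).
$$
A new choice of $\varepsilon$ and Gronwall's inequality yield $H(T)\le C\varrho$. Since $\|y-\tilde y\|_\infty\le CH(T)$, statement 2 of Theorem 2.1 follows.

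### 2.5 Two Lemmas for the Converse

Testing with scalar drivers will control the real part of the Fourier transform of the kernel. Because the kernel is supported on a half-line, the full transform can then be recovered up to a logarithm.

**Lemma 2.6.** *Let $f\in L^2(\mathbb R)$ be real, with compact support in $[0,\infty)$. Suppose that $\operatorname{Re}\widehat f(\xi)=O(|\xi|^{-\gamma})$ for some $\gamma\in(1,2)$. Then $f$ has a continuous version on $[0,\infty)$. If $\chi\in C_c^\infty$ and $\chi(0)=f(0)$, the Fourier transform of $f-\chi\mathbf 1_+$ is $O(|\xi|^{-\gamma}\log|\xi|)$.*

*Proof.* The function $r\mapsto f(|r|)$ has the integrable Fourier transform $2\operatorname{Re}\widehat f$, so it has a continuous version. Put $U(r)=f(|r|)-\chi(r)$. Then $|\widehat U(\eta)|\le C(1+|\eta|)^{-\gamma}$ and $\int\widehat U=2\pi U(0)=0$.

Let $J=\chi_1\mathbf 1_+$, where $\chi_1\in C_c^\infty$ equals one on the support of $U$. Integration by parts gives $|\widehat J(\xi)|\le C(1+|\xi|)^{-1}$ and $|(\widehat J)'(\xi)|\le C(1+|\xi|)^{-2}$. We have $f-\chi\mathbf 1_+=UJ$ and
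$$
2\pi\widehat{UJ}(\xi)=\int\widehat U(\eta)\big[\widehat J(\xi-\eta)-\widehat J(\xi)\big]\,d\eta.
$$
For $|\xi|\ge2$, the region $|\eta|\le|\xi|/2$ contributes at most $C|\xi|^{-2}\int_0^{|\xi|}\eta^{1-\gamma}d\eta\le C|\xi|^{-\gamma}$. Its complement contributes at most
$$
C\int_{|\eta|>|\xi|/2}|\eta|^{-\gamma}\big[(1+|\xi-\eta|)^{-1}+|\xi|^{-1}\big]\,d\eta\le C|\xi|^{-\gamma}\log|\xi|.\qquad∎
$$

To remove the logarithm, we need planar drivers whose iterated integrals stay bounded.

**Lemma 2.7.** *Let $\alpha<\beta<1/N$. For every Lipschitz path $x$ in $\mathbb R^2$, there are Lipschitz paths $x^{(n)}$ such that*
$$
[x^{(n)}]_\alpha\le C\|x\|_\alpha,\qquad \|x^{(n)}-x\|_\beta\to0,
$$
*where $C$ does not depend on $x$ or $n$.*

*Proof.* Let $\mathbb G^k$ be the free step-$k$ nilpotent group over $\mathbb R^2$, with its Carnot–Carathéodory norm. This norm is symmetric, subadditive, and equivalent to $\max_i|\mathbf g^i|^{1/i}$. Every $\mathbf g$ is the truncated signature of a Lipschitz path of length $\|\mathbf g\|$ (Friz and Victoir, 2010, Section 7.5).

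Fix $\beta_1\in(\beta,1/N)$. For each $k\le N$ we construct elements $\mathbf g_I\in\mathbb G^k$, indexed by the dyadic subintervals of $[0,T]$. They have first level $x_I$ and satisfy
$$
\mathbf g_I=\mathbf g_{I'}\mathbf g_{I''},\qquad \|\mathbf g_I\|\le C\|x\|_\gamma|I|^\gamma\quad\text{for both }\gamma\in\{\alpha,\beta_1\}, \tag{2.12}
$$
where $I',I''$ are the two halves of $I$. For $k=1$ take $\mathbf g_I=x_I$.

Suppose the construction is complete at a level $k<N$. Let $\iota:\mathbb G^k\to\mathbb G^{k+1}$ extend the logarithm by zero. It is continuous and commutes with dilations, so $\|\iota\mathbf g\|\le C\|\mathbf g\|$. Hence
$$
\iota\mathbf g_I=(\iota\mathbf g_{I'})(\iota\mathbf g_{I''})\exp a_I,
$$
where $a_I$ is central of degree $k+1$ and $|a_I|\le C(\|x\|_\gamma|I|^\gamma)^{k+1}$. Set $c_{[0,T]}=0$ and $c_{I'}=c_{I''}=(c_I+a_I)/2$. Then
$$
|c_I|\le C\sum_{i\ge1}2^{-i}\big(\|x\|_\gamma2^{i\gamma}|I|^\gamma\big)^{k+1}\le C(\|x\|_\gamma|I|^\gamma)^{k+1},
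$$
because $(k+1)\gamma<1$. The elements $(\iota\mathbf g_I)\exp c_I$ satisfy (2.12) at level $k+1$.

Now take $k=N$, and let $x^{(n)}$ start at $x_0$. On each interval $I$ of generation $n$, let it traverse at constant speed a shortest path with signature $\mathbf g_I$. Its signature obeys the bounds in (2.12) on dyadic intervals of every generation. Any interval is, up to endpoints, a union of dyadic intervals with at most two of each length. The bounds therefore hold on all intervals.

The case $\gamma=\alpha$ is the first assertion. The case $\gamma=\beta_1$ bounds $\|x^{(n)}\|_{\beta_1}$. Since $x^{(n)}=x$ on the $n$th dyadic grid, $x^{(n)}\to x$ uniformly. Interpolation gives the second assertion. ∎

### 2.6 Completion of the Proof

Let $\phi$ be scalar and not almost everywhere zero, the zero kernel being trivial.

**Step 1: a bilinear form.** Fix $r_0\ge0$ and put $s_0=r_0+1$. Choose a real $\theta\in C_c^\infty(s_0,\infty)$ such that the smooth function
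$$
w(s)=\int\theta(t)\phi(t-s)\,dt
$$
satisfies $w(s_0)=1$. Take $T$ beyond the support of $\theta$, and define
$$
Q_\kappa(x^1,x^2)=\int_0^Tw(s)\,(\kappa*\dot x^1)(s)\,\dot x^2_s\,ds.
$$
By Fubini's theorem, the solution of (2.1) satisfies
$$
\int\theta(t)y^2_t\,dt=Q_\phi(x^1,x^2)\qquad\text{whenever }\|y^1\|_\infty\le1. \tag{2.13}
$$

Choose a nonnegative $\zeta\in C_c^\infty(0,T)$ that is positive at $1$ and $s_0$ and supported close to these points. Put
$$
\chi(r)=\int w(s)\zeta(s)\zeta(s-r)\,ds,\qquad e^\xi_t=\int_0^t\zeta(s)e^{i\xi s}\,ds.
$$
For $r=r_0$ the first integrand is supported near $s_0$, so $\chi(r_0)>0$. Extend $Q_\kappa$ bilinearly to complex paths. Direct calculation and integration by parts give
$$
Q_\kappa(e^\xi,e^{-\xi})=\widehat{\chi\kappa}(\xi),\qquad |e^\xi_{s,t}|\le C\min\{|t-s|,(1+|\xi|)^{-1}\}. \tag{2.14}
$$
In particular, writing $e^\xi=p^\xi+iq^\xi$ with real paths $p^\xi,q^\xi$,
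$$
\operatorname{Re}\widehat{\chi\phi}(\xi)=Q_\phi(p^\xi,p^\xi)+Q_\phi(q^\xi,q^\xi),\qquad \|e^\xi\|_\alpha\le C|\xi|^{\alpha-1}. \tag{2.15}
$$

**Step 2: scalar drivers.** Assume statement 3. If $[x]_\alpha$ is small enough, then $\|y\|_\infty\le1$. Identity (2.13) and homogeneity therefore give
$$
|Q_\phi(x^1,x^2)|\le C[x]_\alpha^2\qquad\text{for all }x\in H^1. \tag{2.16}
$$
A path $x=(p,p)$ has $\mathbf x^k_{s,t}=x_{s,t}^{\otimes k}/k!$, so $[x]_\alpha\le C\|p\|_\alpha$. By (2.15), $\operatorname{Re}\widehat{\chi\phi}(\xi)=O(|\xi|^{2\alpha-2})$.

Apply Lemma 2.6 to $\chi\phi$. Since $r_0$ is arbitrary, $\phi$ has a continuous version on $[0,\infty)$. With $A=\phi(0)$ and $\psi=\phi-A\mathbf 1_+$, the same lemma gives
$$
\widehat{\chi\psi}(\xi)=O(|\xi|^{2\alpha-2}\log|\xi|).
$$
By Lemma 2.2, $(K_\beta)$ holds for every $\beta\in(\alpha,1/2)$.

**Step 3: removing the iterated integrals.** Since $1/\alpha\notin\mathbb N$, we can fix $\beta\in(\alpha,1/N)$. Apply (2.4) with exponent $\beta$, a cutoff of $\psi$, and $v=\int_0^\cdot w\,dx^2$. Integration by parts gives $\|v\|_\beta\le C\|x^2\|_\beta$, and hence
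$$
|Q_\psi(x^1,x^2)|\le C\|x^1\|_\beta\|x^2\|_\beta. \tag{2.17}
$$

The quantity $Q_{\mathbf 1_+}(x^1,x^2)$ is the integral of $w$ against one coordinate of $s\mapsto\mathbf x^2_{0,s}$. Integration by parts bounds it by $C[x]_\alpha^2$. Thus (2.16) also holds with $\psi$ in place of $\phi$.

Apply that inequality to the paths of Lemma 2.7 and pass to the limit using (2.17). We obtain
$$
|Q_\psi(x^1,x^2)|\le C\|x\|_\alpha^2 \tag{2.18}
$$
for every Lipschitz path $x$. Separating real and imaginary parts extends this to complex paths.

**Step 4: summing over scales.** Choose any $\xi_j\in\Lambda_j$, and choose $|c_j|=1$ with $c_j\widehat{\chi\psi}(\xi_j)=|\widehat{\chi\psi}(\xi_j)|$. For independent symmetric signs $\epsilon_j$, set
$$
x^1=\sum_{j\le J}\epsilon_jc_j2^{(1-\alpha)j}e^{\xi_j},\qquad x^2=\sum_{j\le J}\epsilon_j2^{(1-\alpha)j}e^{-\xi_j}.
$$
By (2.14),
$$
|x_{s,t}|\le C\sum_{j\ge0}2^{(1-\alpha)j}\min\{|t-s|,2^{-j}\}\le C|t-s|^\alpha.
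$$
Averaging over the signs removes the cross terms in $Q_\psi$. Hence (2.14) and (2.18) give
$$
\sum_{j\le J}2^{(2-2\alpha)j}|\widehat{\chi\psi}(\xi_j)|=\mathbb E\,Q_\psi(x^1,x^2)\le C.
$$
The constant does not depend on $J$ or the $\xi_j$, so $\|\chi\psi\|_{K_\alpha}<\infty$. Lemma 2.2 yields $(K_\alpha)$, and Theorem 2.1 is proved. ∎

Step 2 did not use $1/\alpha\notin\mathbb N$. Thus, for every $\alpha\in(0,1/2)$, continuity along scalar drivers already forces $(K_\beta)$ for all $\beta\in(\alpha,1/2)$.

## 3 Wong–Zakai Approximation

### 3.1 Dyadic Approximation with Bounded Kernels

In Sections 3.1–3.3, the horizon $T$ is fixed and $\phi\in L^\infty(0,T)$ is extended by zero to $\mathbb R$. Let $B$ be an $m$-dimensional Brownian motion with filtration $(\mathcal F_t)$. Let $B^n$ be its piecewise linear interpolation with mesh $h=h_n=T2^{-n}$, and put $Y^n=F(B^n)$. Define
$$
A_n=\frac2{h^2}\int_0^h(h-r)\phi(r)\,dr,\qquad \omega(h)=\sup_{|r|\le h}\|\phi(\cdot+r)-\phi\|_{L^2(\mathbb R)}.
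$$
Then $|A_n|\le\|\phi\|_\infty$ and $\omega(h)\to0$. If $\phi$ has bounded variation, then $\omega(h)=O(\sqrt h)$ and $A_n\to\phi(0+)$.

For a matrix $A$, put $\rho_A=\frac12\sum_jD\sigma_j\,A\,\sigma_j$, where $\sigma_j$ is the $j$th column of $\sigma$. Let $Y=Y^A$ solve the Itô equation
$$
Y_t=y_0+\int_0^t\phi_0(t-s)b(Y_s)\,ds+\int_0^t\phi(t-s)\,dZ_s,\qquad dZ=\sigma(Y)\,dB+\rho_A(Y)\,ds. \tag{3.1}
$$
The kernels are bounded and the coefficients are Lipschitz. Picard iteration therefore gives a predictable solution, unique up to modification, with all moments bounded on $[0,T]$. Under the assumptions of Lee, Jang and Park (2026), $Y^{\phi(0)}$ is their Stratonovich solution.

**Condition (G).** The Gaussian process $t\mapsto\int_0^t\phi(t-s)\,dB^1_s$ has a continuous modification.

This condition can fail for continuous kernels (Brzeźniak, Peszat and Zabczyk, 2001). By the *sine equation* we mean the case $d=m=1$, $b=0$, $y_0=\pi/4$, $\sigma=\sin$. In this section $\|\cdot\|_p$, for $p\ge2$, is the $L^p(\Omega)$ norm.

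**Theorem 3.1 (Dyadic convergence).**

1. *If (G) holds and $A_n\to A$, then $Y^A$ has a continuous modification and $\mathbb E\|Y^n-Y^A\|_\infty^2\to0$.*
2. *If $\omega(h)=O(\sqrt h)$, then for every $A$,*
$$
\mathbb E\|Y^n-Y^A\|_\infty^2\le C\big(h_n\log(2T/h_n)+|A_n-A|^2\big).
$$
3. *For a nonzero scalar kernel and every $A$, the sine equation satisfies, with $c>0$,*
$$
\sup_t\|Y^n_t-Y^A_t\|_2\ge c|A_n-A|-C\big(\omega(h_n)+\sqrt{h_n}\big).
$$
4. *Let $\phi$ be scalar. If $Y^n$ converges uniformly in probability both for the sine equation and for $b=0$, $\sigma=1$, then (G) holds and $A_n$ converges.*

### 3.2 Estimates on Each Mesh Interval

As in Lee, Jang and Park (2026), we compare the approximating integral with an adapted one. Their integration by parts in the kernel is unavailable, so we test both integrals against deterministic functions instead. For $f\in L^2(0,T;\mathbb R^{d\times d})$, put
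$$
\mathcal Z^n(f)=\int_0^Tf\,\sigma(Y^n)\,dB^n,\qquad \mathcal Z(f)=\int_0^Tf\,dZ.
$$
Let $\Pi f$ be the step function given by the averages of $f$ on the mesh intervals. Set
$$
\varepsilon_n=\omega(h)+\sqrt h,\qquad \delta_n=\varepsilon_n+|A_n-A|,\qquad f_t=\phi(t-\cdot).
$$
The definition of $\omega$ and Jensen's inequality give
$$
\|f_t-f_s\|_{L^2}\le\omega(|t-s|),\qquad \|f_t-\Pi f_t\|_{L^2}\le\sqrt2\,\omega(h). \tag{3.2}
$$
Constants in the upper bounds below are uniform in $n$ and in bounded $A$. Only those marked $C_p$ depend on $p$.

**Lemma 3.2.** *For $p\ge2$,*
$$
\|\mathcal Z^n(f)\|_p+\|\mathcal Z(f)\|_p\le C\sqrt p\,\|f\|_{L^2},\qquad \sup_t\|Y^n_t\|_p\le C_p. \tag{3.3}
$$
*Moreover $\mathcal Z^n-\mathcal Z=\mathcal R+\mathcal S$, where $\mathcal R$ and $\mathcal S$ are linear and*
$$
\|\mathcal S(f)\|_p\le C\sqrt p\,\|f-\Pi f\|_{L^2}, \tag{3.4}
$$
$$
\|\mathcal R(f)\|_p^2\le C_p\Big(\delta_n^2\|f\|_{L^2}^2+\int_0^T|\Pi f(s)|^2\,\|Y^n_s-Y_s\|_p^2\,ds\Big). \tag{3.5}
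$$

*Proof.* Write $t_k=kh$, $I_k=[t_k,t_{k+1})$, $\Delta_k=B_{t_{k+1}}-B_{t_k}$ and $y_k=Y^n_{t_k}$. For $s\in I_k$, let $P_s$ be the value at $s$ of the solution driven by $B^n$ stopped at $t_k$. It is $\mathcal F_{t_k}$-measurable, and
$$
Y^n_s-P_s=\int_{t_k}^s\phi_0(s-r)[b(Y^n_r)-b(P_r)]\,dr+\frac1h\int_{t_k}^s\phi(s-r)\sigma(Y^n_r)\,dr\,\Delta_k.
$$
Gronwall's inequality gives $|Y^n_s-P_s|\le C|\Delta_k|$. Substituting this bound back,
$$
Y^n_s-P_s=\frac1h\int_{t_k}^s\phi(s-r)\sigma(P_r)\,dr\,\Delta_k+O(h|\Delta_k|+|\Delta_k|^2).
$$
Let $a_s=\mathbb E[\sigma(Y^n_s)\dot B^n_s\mid\mathcal F_{t_k}]$. Taylor's formula yields
$$
a_s=\sum_jD\sigma_j(P_s)\frac1h\int_{t_k}^s\phi(s-r)\sigma_j(P_r)\,dr+O(\sqrt h). \tag{3.6}
$$
Thus $a_s$ is bounded, and
$$
\sigma(Y^n_s)\dot B^n_s=\sigma(P_s)\dot B^n_s+a_s+\nu_s,\qquad \mathbb E[\nu_s\mid\mathcal F_{t_k}]=0,\qquad |\nu_s|\le C(1+|\Delta_k|^2/h).
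$$

The martingale differences $D_k=\int_{I_k}f\,[\sigma(Y^n)\dot B^n-a]\,ds$ satisfy
$$
|D_k|\le C(1+|\Delta_k|/\sqrt h)\|f\|_{L^2(I_k)}.
$$
Being conditionally centered and sub-Gaussian, they obey $\mathbb E[e^{\lambda\cdot D_k}\mid\mathcal F_{t_k}]\le\exp(C|\lambda|^2\|f\|_{L^2(I_k)}^2)$. Iterating this proves the bound on $\mathcal Z^n$ in (3.3). The bound on $\mathcal Z$ follows from boundedness of $\sigma$ and $\rho_A$.

Gronwall's inequality now bounds $\|Y^n_t\|_p$. The drift term has derivative $\phi_0(0)b(Y^n)+\phi_0'*b(Y^n)$, which is bounded in $L^p(\Omega)$. Together with (3.2), this gives
$$
\|Y^n_s-y_k\|_p+\|P_s-y_k\|_p\le C_p\varepsilon_n,\qquad s\in I_k. \tag{3.7}
$$

On $I_k$ define
$$
a^0_s=\sum_jD\sigma_j(y_k)\Big(\frac1h\int_0^{s-t_k}\phi(r)\,dr\Big)\sigma_j(y_k),\qquad dJ=\sigma(y_k)\,dB+\rho_{A_n}(y_k)\,ds.
$$
The average of $a^0$ over $I_k$ is $\rho_{A_n}(y_k)$. Consequently,
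$$
\mathcal Z^n(f)=\int\Pi f\,dJ+\int(f-\Pi f)a^0\,ds+\mathcal E(f),
$$
where
$$
\mathcal E(f)=\sum_k\int_{I_k}f\big[(\sigma(P)-\sigma(y_k))\dot B^n+\nu\big]\,ds+\int f(a-a^0)\,ds.
$$
The summands are martingale differences, with $L^p$ norms at most $C_p\varepsilon_n\|f\|_{L^2(I_k)}$ by (3.7). Also $\|a_s-a^0_s\|_p\le C_p\varepsilon_n$ by (3.6) and (3.7). Burkholder's inequality gives $\|\mathcal E(f)\|_p\le C_p\varepsilon_n\|f\|_{L^2}$.

Finally, set
$$
\mathcal R(f)=\mathcal E(f)+\int\Pi f\,d(J-Z),\qquad \mathcal S(f)=\mathcal Z(\Pi f-f)+\int(f-\Pi f)a^0\,ds.
$$
Estimate (3.4) follows from (3.3) and boundedness of $a^0$. Estimate (3.5) follows from the Burkholder–Davis–Gundy inequality, (3.7), and the Lipschitz continuity of $\sigma$ and $\rho_A$. ∎

### 3.3 Proof of Theorem 3.1

Apply Lemma 3.2 to $f_t$. The function $\Pi f_t$ is bounded and supported in $[0,t+h]$, and times after $t$ contribute at most $C_ph$ to (3.5). Thus
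$$
\|Y^n_t-Y_t\|_p^2\le C_p\delta_n^2+C_p\int_0^t\|Y^n_s-Y_s\|_p^2\,ds.
$$
Gronwall's inequality and (3.5) give
$$
\sup_t\|Y^n_t-Y^A_t\|_p\le C_p\delta_n,\qquad \|\mathcal R(f)\|_p\le C_p\delta_n\|f\|_{L^2}. \tag{3.8}
$$
In particular, the supremum of $|\phi_0*(b(Y^n)-b(Y))|$ has $L^2$ norm $O(\delta_n)$. For the upper bounds it remains to treat $\mathcal Z^n(f_t)-\mathcal Z(f_t)$.

*Statement 1.* We use the following consequence of generic chaining and the majorizing measure theorem (Talagrand, 2014, Chapter 2). Suppose a linear random functional on $L^2(0,T)$ satisfies $\|\mathcal X(f)\|_p\le\sqrt p\|f\|_{L^2}$ for all $p\ge2$. Then, for every countable $\mathcal H\subset L^2(0,T)$,
$$
\Big\|\sup_{f\in\mathcal H}|\mathcal X(f)|\Big\|_2\le C\,\mathbb E\sup_{f\in\mathcal H}\Big|\int f\,dB^1\Big|.
$$
Apply this entrywise, with $\mathcal H$ consisting of the functions $f_t-f_s$ for dyadic $s,t$ with $|t-s|\le r$. By (G) and the integrability of Gaussian suprema, the right-hand side tends to zero with $r$.

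It follows from (3.3) that $\mathcal Z(f_t)$ has a continuous modification. It also follows that the moduli of continuity of $\mathcal Z(f_t)$ and $\mathcal Z^n(f_t)$ tend to zero in $L^2$, uniformly in $n$. At each fixed time their difference tends to zero by (3.4) and (3.8). These facts prove statement 1.

*Statement 2.* By (3.2) and (3.8), $\|\mathcal R(f_t)-\mathcal R(f_s)\|_4\le C\delta_n|t-s|^{1/2}$. Since $f_0=0$ on $(0,T)$, Kolmogorov's criterion gives $\|\sup_t|\mathcal R(f_t)|\|_4\le C\delta_n$. By (3.4),
$$
\|\mathcal S(f_t)\|_p\le C\sqrt{ph},\qquad \|\mathcal S(f_t)-\mathcal S(f_s)\|_p\le C\sqrt{p|t-s|}.
$$
For $p\ge4$, dyadic chaining within each of the $2^n$ mesh intervals gives
$$
\Big\|\sup_t|\mathcal S(f_t)|\Big\|_p\le C2^{n/p}\sqrt{ph}\sum_{i\ge0}2^{i/p-i/2}.
$$
Taking $p=n+4$ proves statement 2.

*Statement 3.* Put $m^A_t=\mathbb E[\sin Y^A_t\cos Y^A_t]$. Taking expectations in (3.1),
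$$
2\,\mathbb E(Y^{A_n}-Y^A)=A_n\,\phi*(m^{A_n}-m^A)+(A_n-A)\,\phi*m^A.
$$
Hence
$$
|A_n-A|\,\|\phi*m^A\|_{L^\infty(0,T)}\le C\sup_t\|Y^{A_n}_t-Y^A_t\|_2.
$$
By Titchmarsh's theorem, if a convolution of integrable functions on $(0,T)$ vanishes there, the factors vanish on initial intervals whose lengths add up to $T$. Since $m^A_t\to1/2$ as $t\downarrow0$ and $\phi\ne0$, we have $\phi*m^A\ne0$. Finally, (3.8) with $A_n$ in place of $A$ gives $\sup_t\|Y^n_t-Y^{A_n}_t\|_2\le C\varepsilon_n$. The triangle inequality proves statement 3.

*Statement 4.* For $b=0$ and $\sigma=1$, the process $Y^{A_n}-y_0$ is the Wiener convolution for every $n$. By (3.8), the uniform limit of $Y^n-y_0$ is a continuous modification of it. This proves (G).

For the sine equation, we may assume $\phi\ne0$. Let $A$ be a subsequential limit of the bounded sequence $A_n$. By (3.8), the uniform limit of $Y^n$ is a modification of $Y^A$. The fourth moment bounds then imply $\sup_t\|Y^n_t-Y^A_t\|_2\to0$ along the whole sequence. Statement 3 gives $A_n\to A$. ∎

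### 3.4 General Approximations of the Stratonovich Enhancement

We return to kernels in $L^2_{\rm loc}([0,\infty))$. Call a sequence of random $H^1$ paths *admissible* if, almost surely, its lifts converge in $\varrho_\alpha$ to the Stratonovich enhancement of $B$ for every $\alpha\in(1/3,1/2)$. The dyadic sequence $B^n$ is admissible (Friz and Victoir, 2010, Chapter 13).

**Theorem 3.3 (Independence of the approximation).** *For a scalar kernel, the following statements are equivalent.*

1. *There is $A\in\mathbb R$ such that, for every $\chi\in C_c^\infty$, the Fourier transform of $\chi(\phi-A\mathbf 1_+)$ is $O(|\xi|^{-1-\delta})$ for some $\delta>0$.*
2. *For all equations with $\sigma\in C_b^5$ and all admissible sequences $X^n$, the solutions $F(X^n)$ converge uniformly almost surely.*
3. *For every $T$ and every admissible approximation $X^n$ of a one-dimensional Brownian motion, the solutions of (2.1) with $x^1=x^2=X^n$ converge uniformly in probability.*

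*In this case the limit in statement 2 is $Y^{\phi(0)}$.*

*Proof.* Assume statement 1, and take a cutoff $\chi$ equal to one on $[0,T]$. Then $\|\chi\psi\|_{K_\alpha}<\infty$ for $\alpha$ close to $1/2$. Section 2.4 shows that $F(X^n)$ converges almost surely, with the same limit for all admissible sequences. The kernel is continuous, so $A_n\to\phi(0)$, and (3.8) identifies the limit. Statement 3 is a special case of statement 2.

Assume statement 3, with $\phi\ne0$. Fix $r_0\ge0$ and use the objects from Step 1 of Section 2.6. We claim that $\operatorname{Re}\widehat{\chi\phi}(\xi)=O(|\xi|^{-1-\delta})$ for some $\delta\in(0,1)$.

Otherwise there are $\xi_n\ge n^n$ with $|\operatorname{Re}\widehat{\chi\phi}(\xi_n)|\ge\xi_n^{-1-1/n}$. By (2.15), either the real or the imaginary part of $\xi_n^{1/2+1/n}e^{\xi_n}$ is a smooth path $v^n$ such that
$$
|Q_\phi(v^n,v^n)|\ge n/2,\qquad \|v^n\|_\alpha\le C\xi_n^{\alpha-1/2+1/n}\to0\quad\text{for every }\alpha<1/2.
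$$
Interlace the three sequences $B^n$, $B^n+v^n$ and $B^n-v^n$. The result is admissible, because the second level of a scalar path is $x_{s,t}^2/2$. Along a subsequence, the three families of solutions therefore converge uniformly almost surely to a common limit.

The first component of that limit is a continuous centered Gaussian process, being the limit of $\phi*\dot B^n$. Its uniform norm is thus less than one with positive probability. On this event, (2.13) applies to all three drivers for large $n$ in the subsequence. Writing $Q(x)=Q_\phi(x,x)$, we conclude that
$$
2Q(v^n)=Q(B^n+v^n)+Q(B^n-v^n)-2Q(B^n)\to0
$$
along the subsequence. This contradicts the choice of $v^n$ and proves the claim.

Since $r_0$ is arbitrary, Lemma 2.6 shows that $\phi$ has a continuous version. It also shows, with $A=\phi(0)$, that each of these cutoffs satisfies $\|\chi\psi\|_{K_\alpha}<\infty$ for some $\alpha<1/2$. A finite partition of unity and Lemma 2.2 give the same conclusion for every $\chi\in C_c^\infty$. This is statement 1. ∎

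## 4 Examples

**Derivative of bounded variation.** Let $\phi$ satisfy the assumptions of Lee, Jang and Park (2026), and continue it as a constant after $T$. Two integrations by parts give $\widehat{\chi\psi}(\xi)=O(|\xi|^{-2})$. Their solution map is therefore locally Lipschitz in $\varrho_\alpha$ for every $\alpha\in(0,1/2)$, provided $\sigma\in C_b^{N+3}$.

**A continuously differentiable kernel.** Let
$$
\phi(t)=1+\sum_{k\ge1}k^{-2}2^{-k}\sin(2^kt).
$$
For $\chi\in C_c^\infty(0,\infty)$ with $\int\chi=1$, we have $\widehat{\chi\phi'}(2^k)=\frac12k^{-2}+O(2^{-k})$. Since $\chi\phi'=(\chi\psi)'-\chi'\psi$, statement 1 of Theorem 3.3 fails. Thus $C^1$ regularity does not give rough path continuity, even for scalar noise. Dyadic approximation retains the rate $h\log(1/h)$ by Theorem 3.1.

**A power at the origin.** Let $\phi(t)=1+t^\gamma$ with $0<\gamma<1/2$. For a cutoff equal to one near zero, $|\widehat{\chi\psi}(\xi)|\sim\Gamma(1+\gamma)|\xi|^{-1-\gamma}$. Hence $(K_\alpha)$ holds exactly when $\gamma>1-2\alpha$. Moreover,
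$$
A_n-1=\frac{2h_n^\gamma}{(1+\gamma)(2+\gamma)}.
$$
By Theorem 3.1, the mean-square dyadic error for the sine equation has exact order $h_n^{2\gamma}$. Absolute continuity alone therefore does not give the rate $h\log(1/h)$.

**Singular monotone kernels.** Let $\phi(t)=1-\mu([0,t])$ for a probability measure $\mu$ on $(0,1]$. If $\chi=1$ near $[0,1]$, then $(\chi\psi)'+\mu$ is smooth with compact support. Hence $(K_\alpha)$ is equivalent to (1.2), and statement 1 of Theorem 3.3 is equivalent to power decay of $\widehat\mu$.

For the middle-thirds Cantor measure,
$$
|\widehat\mu(2\pi3^n)|=\prod_{k\ge1}|\cos(2\pi3^{-k})|>0,
$$
so there is no decay. For the measure whose distribution function is Minkowski's question mark function, $\widehat\mu(\xi)=O(|\xi|^{-\delta})$ for some $\delta>0$ (Jordan and Sahlsten, 2016, Theorem 1.3 and Corollary 1.5). Both kernels have bounded variation and satisfy $\mu([0,h])=O(\sqrt h)$. Both therefore have the dyadic rate $h\log(1/h)$, and Borel–Cantelli gives almost sure dyadic convergence.

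The table collects these conclusions for $0<\alpha<1/2$ with $1/\alpha\notin\mathbb N$.

| Kernel | Rough path continuity | Mean-square dyadic error |
|---|---|---|
| Derivative of bounded variation | every $\alpha$ | $O(h\log(1/h))$ |
| The $C^1$ kernel above | no $\alpha$ | $O(h\log(1/h))$ |
| $1+t^\gamma$, $0<\gamma<1/2$ | exactly $\alpha>(1-\gamma)/2$ | $O(h^{2\gamma})$, attained |
| Cantor | no $\alpha$ | $O(h\log(1/h))$ |
| Minkowski | all $\alpha$ close to $1/2$ | $O(h\log(1/h))$ |

## 5 Conclusion

Rough path continuity and dyadic Wong–Zakai convergence depend on different features of a memory kernel. The first is governed by Fourier decay, which a singular function can have and a $C^1$ function can lack. For bounded kernels, the second is governed by continuity of the Wiener convolution and by the averages $A_n$.

The results also extend the neural operator approximation theorem of Lee, Jang and Park (2026, Theorem 4.3). Its proof uses the kernel only through square integrability and convergence of $Y^n$ in $L^2(\Omega\times[0,T])$. By (3.8), that theorem holds with target $Y^A$ for every bounded kernel with $A_n\to A$.

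Three cases are not settled here. When $1/\alpha$ is an integer, the necessary Fourier decay exponent is determined, but the endpoint condition is not. The converse statements are proved only for scalar kernels. Finally, the dyadic characterization does not cover unbounded kernels.
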